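# A Short Proof of the Equilibrium Characterisation for the Discrete Two Player All-Pay Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dziubiński and Jahn described all mixed strategy Nash equilibria of the two player all-pay auction with complete information, integer bids and fair tie-breaking. Their proof rests on the classification of equilibria of discrete General Lotto games. We give a short, self-contained proof for all positive valuations. The auction is strategically zero-sum, so one explicit equilibrium determines all the others, and a single lemma solves the resulting conditions for both players. We recover the original formulas with two boundary corrections: one more equilibrium when the lower valuation is 2 and the higher exceeds 2, and the payoffs when the lower valuation is below 2.

**Keywords:** All-pay auctions · Discrete bids · Strategically zero-sum games

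## 1 Introduction

In an all-pay auction every bid is paid and the highest bid takes the prize. It is a standard model of lobbying, patent races and other contests with sunk effort. With two players and real bids the equilibrium is unique [2,8]. With integer bids there may be a continuum of equilibria, and their form depends on where the valuations lie relative to the even integers.

The full description for integer bids is due to Dziubiński and Jahn [6]. They show that an equilibrium of the auction is also an equilibrium of the General Lotto game whose budgets are the two expected bids. They then go through the classification of Lotto equilibria by Hart [7] and Dziubiński [5] to decide which ones survive. We know of no other proof of the full result.

In this paper we prove their characterisation without any result on Lotto games. We write down one equilibrium. Because the auction is strategically zero-sum, a strategy occurs in some equilibrium exactly when it forms an equilibrium with the opponent's strategy in this one. This test amounts to a three-term linear relation between consecutive probabilities and a monotonicity condition, which we solve by inspection. The rest is a change of variables.

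The theorems are those of [6], apart from the corrections in Section 3.1, and the distributions appearing in them come from [5,7]. Strategically zero-sum games were introduced by Moulin and Vial [9], and the idea was applied to continuous all-pay auctions by Pavlov [10]. Interchangeability of equilibria in the discrete auction is observed in [6] as a consequence of the characterisation, whereas we start from it. Working with indifference conditions on a grid of bids is standard; see [1,4], and Cohen and Sela [3] for partial results with integer valuations. Our contribution is the proof, in particular the choice of the test equilibrium and the one lemma that serves both players.

Section 2 sets up the game. Section 3 proves interchangeability, states the theorems and compares the two proofs. Section 4 concludes. The remaining proofs are in the Appendix.

## 2 The model

Players 1 and 2 value a prize at $v_1\ge v_2>0$. They simultaneously submit bids in $\mathbb Z_{\ge0}$ and both pay. The higher bid wins, and a fair coin settles a tie. Throughout we write
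$$a_1=v_1/2,\qquad a_2=v_2/2 .$$

We denote mixed strategies of the two players by $X$ and $Y$. We treat them both as independent random variables and as sequences of probabilities $(x_k)_{k\ge0}$ and $(y_k)_{k\ge0}$. Sums and scalar multiples always refer to the sequences, and $\mathbf 1_k$ is the unit mass at $k$. With $H(X,Y)=\mathbf P(X>Y)-\mathbf P(X<Y)$, the expected payoffs are
$$P^1=a_1\bigl(1+H(X,Y)\bigr)-\mathbf E(X),\qquad P^2=a_2\bigl(1-H(X,Y)\bigr)-\mathbf E(Y).$$
An *equilibrium* is a mixed strategy Nash equilibrium. A strategy with infinite mean earns $-\infty$ and is never a best reply, so we consider only finite means.

## 3 The analysis

Put $G(X,Y)=H(X,Y)-\mathbf E(X)/a_1+\mathbf E(Y)/a_2$. Then
$$\frac{P^1}{a_1}=G+1-\frac{\mathbf E(Y)}{a_2},\qquad \frac{P^2}{a_2}=-G+1-\frac{\mathbf E(X)}{a_1}.$$
In each formula the last term is controlled by the opponent. Hence the equilibria are exactly the saddle points of $G$, with player 1 maximising.

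**Proposition 1.** *Let $(X^*,Y^*)$ be an equilibrium. Then $(X,Y)$ is an equilibrium if and only if both $(X,Y^*)$ and $(X^*,Y)$ are.*

*Proof.* If $(X,Y)$ and $(X',Y')$ are saddle points, then
$$G(X,Y)\ge G(X',Y)\ge G(X',Y')\ge G(X,Y')\ge G(X,Y).$$
These values are therefore equal, and $G(\cdot,Y')\le G(X,Y')\le G(X,\cdot)$. So $(X,Y')$ is a saddle point, and likewise $(X',Y)$. Apply this to $(X,Y)$ and $(X^*,Y^*)$ for one direction, and to $(X,Y^*)$ and $(X^*,Y)$ for the other. ∎

The theorems use the following building blocks from [5,7]:

- $U_{\mathrm O}^m$ is uniform on $\{1,3,\dots,2m-1\}$, for $m\ge1$;
- $U_{\mathrm E}^m$ is uniform on $\{0,2,\dots,2m\}$, for $m\ge0$;
- $U_{\mathrm O\uparrow1}^m$ is uniform on $\{2,4,\dots,2m-2\}$, for $m\ge2$.

Two further families switch parity once:
$$mW_j^m=\tfrac12\mathbf 1_0+\sum_{i=1}^{j-1}\mathbf 1_{2i}+\tfrac12\mathbf 1_{2j}+\sum_{i=j+1}^{m}\mathbf 1_{2i-1}\qquad(1\le j\le m-1),$$
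$$\left(m+\tfrac12\right)V_j^m=\sum_{i=1}^{j-1}\mathbf 1_{2i-1}+\tfrac12\mathbf 1_{2j-1}+\sum_{i=j}^{m}\mathbf 1_{2i}\qquad(1\le j\le m).$$

The first theorem treats even $v_2$.

**Theorem 1.** *Let $v_1\ge v_2$ and let $m=a_2$ be a positive integer. The equilibria are exactly the following profiles.*

*(i) If $v_1=v_2$:*
$$X=\alpha U_{\mathrm O}^m+(1-\alpha)U_{\mathrm E}^{m-1},\qquad Y=\beta U_{\mathrm O}^m+(1-\beta)U_{\mathrm E}^{m-1},$$
*with $\alpha,\beta\in[0,1]$. The payoffs are $P^1=1-\beta$ and $P^2=1-\alpha$.*

*(ii) If $v_1>v_2=2$:*
$$X=U_{\mathrm O}^1,\qquad Y=(1-b)\mathbf 1_0+b\bigl(\lambda U_{\mathrm O}^1+(1-\lambda)U_{\mathrm E}^1\bigr),$$
*with $b,\lambda\in[0,1]$ and $4/v_1-2+b\le b\lambda\le 4/v_1-b$. The payoffs are $P^1=v_1-bv_1/2-1$ and $P^2=0$.*

*(iii) If $v_1>v_2\ge4$:*
$$X=U_{\mathrm O}^m,\qquad Y=\Bigl(1-\frac bm\Bigr)\mathbf 1_0+\frac bm Z,\qquad \frac{m(m-1)}{a_1}\le b\le\min\Bigl(m,\frac{m(m+1)}{a_1}\Bigr),$$
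*where $Z$ is a convex combination*
$$Z=\lambda_{\mathrm O}U_{\mathrm O}^m+\lambda_{\mathrm O\uparrow1}U_{\mathrm O\uparrow1}^m+\lambda_{\mathrm E}U_{\mathrm E}^m+\sum_{j=1}^{m-1}\lambda_jW_j^m$$
*whose weights satisfy*
$$\frac{\lambda_{\mathrm O\uparrow1}}{m-1}-\frac{\lambda_{\mathrm E}}{m+1}=\frac{m^2}{a_1b}-1,\qquad \lambda_{\mathrm O}\ge\frac mb\Bigl(\frac{m(m+1)}{a_1}+b-2m\Bigr).$$
*The payoffs are $P^1=v_1-bv_1/v_2-v_2/2$ and $P^2=0$.*

Thus when $v_2$ is even and $v_1>v_2$, only the weaker player has a choice of equilibrium strategies.

The second theorem treats the remaining $v_2>2$. For it, set
$$m=\lfloor a_2\rfloor,\qquad \delta=\frac{2m+1}{m+1},\qquad \sigma=\frac{2m+1}{m},\qquad \bar\alpha=\frac{(m+1)(a_2-m)}{a_2}\in(0,1).$$
Given $\alpha\in[0,1)$ and $1\le j\le m$, abbreviate
$$\begin{aligned}
A_{\mathrm O}&=(1-\alpha)U_{\mathrm O}^m+\alpha U_{\mathrm O}^{m+1}, & A_{\mathrm E}&=(1-\alpha)U_{\mathrm E}^m+\alpha U_{\mathrm O}^{m+1},\\
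B_j&=\alpha\delta V_j^m+(1-\alpha\delta)U_{\mathrm O}^m, & C_j&=\alpha\delta V_j^m+(1-\alpha\delta)U_{\mathrm E}^m,\\
D_j&=(1-\alpha)\sigma V_j^m+\bigl(1-(1-\alpha)\sigma\bigr)U_{\mathrm O}^{m+1}.
\end{aligned}$$

**Theorem 2.** *Let $v_1\ge v_2>2$ with $a_2\notin\mathbb Z$. The equilibria are exactly the following profiles.*

*(i) If $a_1<m+1$:*
$$X=\lambda U_{\mathrm O}^m+(1-\lambda)U_{\mathrm E}^m,\qquad Y=\kappa U_{\mathrm O}^m+(1-\kappa)U_{\mathrm E}^m,$$
*with $\lambda=m(m+1-a_2)/a_2$ and $\kappa=m(m+1-a_1)/a_1$. The payoffs are $P^i=a_i-m$.*

*(ii) If $a_1=m+1$: $Y=U_{\mathrm E}^m$, and $X$ is a convex combination of one of two forms. The first is*
$$X=\lambda_{\mathrm O}A_{\mathrm O}+\lambda_{\mathrm E}A_{\mathrm E}+\sum_{j=1}^m(\lambda_jB_j+\kappa_jC_j),$$
*with $\alpha\in[0,1/\delta]$ and $(1-\alpha)\lambda_{\mathrm E}+(1-\alpha\delta)\sum_j\kappa_j=\bar\alpha-\alpha$. The second is*
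$$X=\lambda_{\mathrm O}A_{\mathrm O}+\lambda_{\mathrm E}A_{\mathrm E}+\sum_{j=1}^m\lambda_jD_j,$$
*with $\alpha\in(1/\delta,\bar\alpha]$ and $(1-\alpha)\lambda_{\mathrm E}=\bar\alpha-\alpha$. The payoffs are $P^1=1$ and $P^2=1-\alpha v_2/v_1-(v_1-v_2)/2$.*

*(iii) If $a_1>m+1$: $Y=(1-b/m)\mathbf 1_0+(b/m)U_{\mathrm E}^m$ with $b=m(m+1)/a_1$, and, with $\alpha=\bar\alpha$,*
$$X\in\begin{cases}\operatorname{conv}\{A_{\mathrm O},B_1,\dots,B_m\}&\text{if }a_2\le m+\frac12,\\ \operatorname{conv}\{A_{\mathrm O},D_1,\dots,D_m\}&\text{if }a_2>m+\frac12.\end{cases}$$
*The payoffs are $P^1=v_1-2m-1$ and $P^2=0$.*

Here it is the weaker player whose equilibrium strategy is unique. The range $v_2<2$ is covered by Theorem 3 in the Appendix.

### 3.1 Comparison with the General Lotto approach

The proof in [6] sorts equilibria by their expected bids, which are not known in advance. On top of the classifications in [5,7], it needs six propositions and six lemmas, followed by a second case analysis that regroups the results by valuations. Our proof splits once, according to whether $a_1<\lceil a_2\rceil$, and uses one lemma. It also explains the building blocks. After scaling, those of the stronger player generate a single polytope $\Sigma$. Those of the weaker player are the same generators moved up by one bid, apart from the mass at zero.

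Theorems 1 and 2 are Theorems 1 and 2 of the arXiv version of [6], written with $a_i=v_i/2$ and with some denominators cleared. In Theorem 1(i) our $m$ is their $m+1$. Theorem 3 is their Theorem 4. There are two corrections.

1. Theorem 1(ii) is stated there for $b\in(0,1]$, but $b=0$ must be included. For $v_1>v_2=2$ the profile $(\mathbf 1_1,\mathbf 1_0)$ is an equilibrium: player 1 earns $v_1-1>v_1/2$, and no bid earns player 2 more than $0$.
2. For $v_2<2$ the payoffs given there are $P^2=0$, and $P^1=0$ if $v_1<2$. These omit the prize won in a tie at zero. Theorem 3 gives the correct values, and the strategies are unchanged.

## 4 Conclusions

All equilibria of the discrete two player all-pay auction with fair tie-breaking can be found by testing against one of them. This gives the characterisation of Dziubiński and Jahn, payoffs included, from elementary linear relations. The argument depends on the two winning probabilities adding up to one, and we make no claim about three or more players.

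## A Appendix: Proofs

Fix the integer $n\ge0$ with
$$n<a_2\le n+1 .$$
When $n=0$, read $nU_{\mathrm O}^n$ as the zero sequence.

For a non-negative summable sequence $z=(z_k)_{k\ge0}$, let $u_z(k)=2\sum_{i<k}z_i+z_k-k$, and let $M(z)$ be the set of $k\in\mathbb Z_{\ge0}$ that maximise $u_z$. Thus
$$u_z(0)=z_0,\qquad u_z(k+1)-u_z(k)=z_k+z_{k+1}-1. \tag{1}$$
We call the last quantity the *increment at $k$*. The bid $k$ earns player 1 the payoff $u_{a_1Y}(k)$ and player 2 the payoff $u_{a_2X}(k)$. So $(X,Y)$ is an equilibrium if and only if
$$\operatorname{supp}X\subseteq M(a_1Y)\quad\text{and}\quad\operatorname{supp}Y\subseteq M(a_2X). \tag{2}$$

### The case of $a_1<n+1$

For $n<a<n+1$ put
$$z^a=(n+1-a)\,nU_{\mathrm O}^n+(a-n)(n+1)U_{\mathrm E}^n .$$
This sequence has total mass $a$ and support $\{0,\dots,2n\}$. On the support it equals $a-n$ at even positions and $n+1-a$ at odd ones.

**Proposition 2.** *If $a_1<n+1$, the only equilibrium is $X^*=z^{a_2}/a_2$, $Y^*=z^{a_1}/a_1$. Its payoffs are $P^i=a_i-n$.*

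*Proof.* The increments for $z^a$ are zero at $k<2n$ and negative at $k\ge2n$, so $M(z^a)=\{0,\dots,2n\}$. By (2), $(X^*,Y^*)$ is an equilibrium. The payoffs are those of the bid $0$, namely $a_i-n$.

Let $(X,Y)$ be any equilibrium and put $z=a_2X$. By Proposition 1, $(X,Y^*)$ is an equilibrium. By (2), $z$ is supported in $\{0,\dots,2n\}$ and $u_z$ is constant there. Hence $z_k+z_{k+1}=1$ for $k<2n$. Summing over odd $k$ gives $a_2=z_0+n$, so $z=z^{a_2}$. The same argument gives $a_1Y=z^{a_1}$. ∎

### The case of $a_1\ge n+1$

Let $\Sigma$ be the set of convex combinations
$$p\,(n+1)U_{\mathrm E}^n+q\,nU_{\mathrm O}^n+r\,(n+1)U_{\mathrm O}^{n+1}+\sum_{j=1}^nt_j\left(n+\tfrac12\right)V_j^n \tag{3}$$
with weights $p,q,r,t_1,\dots,t_n$. For example, when $n=2$ the five generators, on positions $0,\dots,5$, are
$$(1,0,1,0,1,0),\quad(0,1,0,1,0,0),\quad(0,1,0,1,0,1),\quad(0,\tfrac12,1,0,1,0),\quad(0,1,0,\tfrac12,1,0).$$
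Write $Y^\downarrow=(y_1,y_2,\dots)$ for $Y$ moved down one position, with $y_0$ deleted. Our test profile is now
$$X^*=\frac1{a_2}\sum_{i=1}^n\mathbf 1_{2i-1}+\Bigl(1-\frac n{a_2}\Bigr)\mathbf 1_{2n+1},\qquad Y^*=\Bigl(1-\frac n{a_1}\Bigr)\mathbf 1_0+\frac1{a_1}\sum_{i=1}^n\mathbf 1_{2i}.$$

**Proposition 3.** *If $a_1\ge n+1$, a profile $(X,Y)$ is an equilibrium if and only if both of the following hold.*

*(a) $a_2X\in\Sigma$, and moreover $x_0=0$ if $a_1>n+1$.*

*(b) If $a_2<n+1$, then $Y=Y^*$. If $a_2=n+1$, then $a_1Y^\downarrow\in\Sigma$ and $a_1(y_0+y_1)\ge1$.*

*The payoffs are $P^1=a_1(2y_0+y_1)-1$ and $P^2=a_2x_0$.*

**Lemma 1.** *Let $z\ge0$ be supported in $\{0,\dots,2n+1\}$. Then $\{0,2,\dots,2n\}\subseteq M(z)$ if and only if $z\in\Sigma$.*

*Proof.* By (1), the relations $u_z(2j-2)=u_z(2j)\ge u_z(2j-1)$ for $1\le j\le n$, together with $u_z(2n)\ge u_z(2n+1)$, are equivalent to
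$$z_{2j-2}+2z_{2j-1}+z_{2j}=2,\quad z_{2j-2}\le z_{2j}\quad(1\le j\le n),\qquad z_{2n}+z_{2n+1}\le1. \tag{4}$$
The last inequality makes all increments at $k\ge2n$ non-positive. So (4) is equivalent to $\{0,2,\dots,2n\}\subseteq M(z)$.

Each generator of $\Sigma$ satisfies (4), and hence so does all of $\Sigma$. Conversely, if $z$ satisfies (4), put
$$p=z_0,\qquad t_j=z_{2j}-z_{2j-2},\qquad r=z_{2n+1},\qquad q=1-z_{2n}-z_{2n+1}.$$
These weights are non-negative and sum to $1$. The combination (3) equals $p+t_1+\dots+t_j=z_{2j}$ at position $2j$, for $0\le j\le n$, and equals $z_{2n+1}$ at position $2n+1$. The equations in (4) determine the remaining entries, so the combination is $z$. ∎

*Proof of Proposition 3.* The increments for $a_1Y^*$ are $a_1-n-1\ge0$ at $k=0$, zero at $1\le k\le2n$, and $-1$ afterwards. Those for $a_2X^*$ are zero at $k<2n$, then $a_2-n-1\le0$ at $k=2n$ and $k=2n+1$, and $-1$ afterwards. Hence
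$$M(a_1Y^*)=\begin{cases}\{1,\dots,2n+1\},&a_1>n+1,\\ \{0,\dots,2n+1\},&a_1=n+1,\end{cases}\qquad
M(a_2X^*)=\begin{cases}\{0,\dots,2n\},&a_2<n+1,\\ \{0,\dots,2n+2\},&a_2=n+1.\end{cases}$$
Since $\operatorname{supp}X^*=\{1,3,\dots,2n+1\}$ and $\operatorname{supp}Y^*=\{0,2,\dots,2n\}$, the profile $(X^*,Y^*)$ is an equilibrium by (2). By Proposition 1, we can test $X$ and $Y$ separately.

The profile $(X,Y^*)$ is an equilibrium if and only if $\operatorname{supp}X\subseteq M(a_1Y^*)$ and $\{0,2,\dots,2n\}\subseteq M(a_2X)$. By Lemma 1, this is (a).

The profile $(X^*,Y)$ is an equilibrium if and only if $\operatorname{supp}Y\subseteq M(a_2X^*)$ and $\{1,3,\dots,2n+1\}\subseteq M(a_1Y)$. The difference $u_{a_1Y}(k+1)-u_{a_1Y^\downarrow}(k)=2a_1y_0-1$ does not depend on $k$. So the second inclusion says that
$$\{0,2,\dots,2n\}\subseteq M(a_1Y^\downarrow)\quad\text{and}\quad u_{a_1Y}(0)\le u_{a_1Y}(1).$$
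If $a_2=n+1$, Lemma 1 and (1) turn these conditions into (b). If $a_2<n+1$, we again need $a_1Y^\downarrow\in\Sigma$, and the first inclusion also forces this sequence to vanish at positions $2n$ and $2n+1$. The only generator that does so is $nU_{\mathrm O}^n$. Hence $a_1Y^\downarrow=nU_{\mathrm O}^n$, that is, $Y=Y^*$, and we know that $Y^*$ passes the test.

Finally, we have seen that $1\in M(a_1Y)$ and $0\in M(a_2X)$ in every equilibrium. So $P^1=u_{a_1Y}(1)$ and $P^2=u_{a_2X}(0)$, as claimed. ∎

### Proofs of Theorems 1 and 2

Propositions 2 and 3 list all equilibria. It remains to express them in the parameters of the theorems.

*Proof of Theorem 1.* Here $a_2=m=n+1$, so Proposition 3 applies. The sequence $a_2X$ has mass $m$. The generators $mU_{\mathrm E}^{m-1}$ and $mU_{\mathrm O}^m$ have mass $m$, and the others have less. So $a_2X\in\Sigma$ means
$$X=\alpha U_{\mathrm O}^m+(1-\alpha)U_{\mathrm E}^{m-1},\qquad\alpha\in[0,1],$$
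and then $P^2=a_2x_0=1-\alpha$.

**Point (i).** When $v_1=v_2$, condition (a) asks nothing more. By symmetry, player 2 has the same equilibrium strategies, with $P^1=1-\beta$. By Proposition 1, every pair of these strategies is an equilibrium.

In the other two points $a_1>n+1$, so (a) requires $x_0=0$. Thus $X=U_{\mathrm O}^m$ and $P^2=0$, and only (b) remains to be rewritten.

**Point (ii).** Now $n=0$ and $\Sigma=\operatorname{conv}\{\mathbf 1_0,0,\mathbf 1_1\}$. So (b) says that $Y$ is supported in $\{0,1,2\}$ and
$$y_1+y_2\le 2/v_1\le y_0+y_1 .$$
This forces $y_2\le y_0$, so $b=y_1+2y_2\le1$. The distributions on $\{0,1,2\}$ with $b\le1$ are those with $y_1=b\lambda$ and $y_2=b(1-\lambda)/2$ for some $b,\lambda\in[0,1]$, which is the stated form of $Y$. The two inequalities become $b\lambda\le4/v_1-b$ and $b\lambda\ge4/v_1-2+b$. Also $P^1=a_1(2-b)-1$.

**Point (iii).** Move the generators in (3) up one position. Apart from the mass at $0$, they become $mU_{\mathrm O}^m$, $(m-1)U_{\mathrm O\uparrow1}^m$, $(m+1)U_{\mathrm E}^m$ and $mW_j^m$, in that order. So $a_1Y^\downarrow\in\Sigma$ if and only if
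$$a_1Y=(a_1-s)\mathbf 1_0+p\,mU_{\mathrm O}^m+q(m-1)U_{\mathrm O\uparrow1}^m+r(m+1)U_{\mathrm E}^m+\sum_{j=1}^{m-1}t_j\,mW_j^m \tag{5}$$
for non-negative weights $p,q,r,t_j$ with sum $1$. Comparing total masses gives $s=m(p+q+r+t)-q+r$, where $t=\sum_jt_j$. The requirement that the weights sum to $1$ is therefore equivalent to
$$q-r=m-s. \tag{6}$$

From (5), $a_1y_0=a_1-s+r+t/2$ and $a_1y_1=p$. Hence
$$a_1(2y_0+y_1)-1=2(a_1-s)+r-q=2a_1-s-m. \tag{7}$$
Adding $1+p$ to (7) gives $2a_1(y_0+y_1)$. So the inequality in (b) is equivalent to
$$p\ge m+1+s-2a_1. \tag{8}$$
The inequality in (b) can also be read as $a_1-s\ge q+t/2$, and (6) gives $|s-m|\le1$. Thus the bounds $m-1\le s\le\min(a_1,m+1)$ follow from the other conditions.

Now substitute
$$b=\frac{ms}{a_1},\qquad(\lambda_{\mathrm O},\lambda_{\mathrm O\uparrow1},\lambda_{\mathrm E},\lambda_j)=\frac1s\bigl(pm,\ q(m-1),\ r(m+1),\ t_jm\bigr).$$
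This is a bijection from non-zero non-negative weight vectors to pairs consisting of a number $b>0$ and convex weights $\lambda$. It turns (5) into the stated form of $Y$, and the bounds on $s$ into those on $b$. Equation (6) divided by $s$ and inequality (8) multiplied by $m/s$ are the two stated constraints. By (7), $P^1=v_1-bv_1/v_2-v_2/2$. ∎

*Proof of Theorem 2.* Here $m=n\ge1$ and $a_2<m+1$. **Point (i)** is Proposition 2.

For the other two points, Proposition 3 gives
$$Y=Y^*=\Bigl(1-\frac{m+1}{a_1}\Bigr)\mathbf 1_0+\frac{m+1}{a_1}U_{\mathrm E}^m,\qquad P^1=v_1-2m-1,$$
as stated in both. By (3), $a_2X\in\Sigma$ if and only if $X$ is a convex combination
$$X=w_{\mathrm E}U_{\mathrm E}^m+w_{\mathrm O}U_{\mathrm O}^m+w_+U_{\mathrm O}^{m+1}+\sum_{j=1}^mw_jV_j^m
\quad\text{with}\quad
\frac{w_{\mathrm E}+w_+}{m+1}+\frac{w_{\mathrm O}}m+\frac{\sum_jw_j}{m+\frac12}=\frac1{a_2}.$$
Put $\alpha=w_++\sum_jw_j/\delta$. Multiply the constraint by $m(m+1)$ and use $m(m+1)/(m+\frac12)=m+1-1/\delta$. The left side becomes $m+1-w_{\mathrm E}-\alpha$, so the constraint is equivalent to
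$$w_{\mathrm E}=\bar\alpha-\alpha. \tag{9}$$
In particular $0\le\alpha\le\bar\alpha$. Note also that $x_0=w_{\mathrm E}/(m+1)$.

Assign level $0$ to $U_{\mathrm E}^m$ and $U_{\mathrm O}^m$, level $1/\delta$ to each $V_j^m$, and level $1$ to $U_{\mathrm O}^{m+1}$. Then $\alpha$ is the average level under $w$. For fixed $\alpha$, the vectors $w\ge0$ with total weight $1$ and average level $\alpha$ form a polytope. It is cut out by two equations, so its vertices have at most two non-zero coordinates. Each vertex is thus a single block of level $\alpha$, or a mixture of one block below $\alpha$ with one above. Since $1-1/\delta=1/\sigma$, the vertices are

- $A_{\mathrm O}$, $A_{\mathrm E}$, the $B_j$ and the $C_j$, if $\alpha\le1/\delta$;
- $A_{\mathrm O}$, $A_{\mathrm E}$ and the $D_j$, if $\alpha>1/\delta$.

So $a_2X\in\Sigma$ exactly when, for some $\alpha$, $X$ is a convex combination of the corresponding list that satisfies (9).

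**Point (ii).** Condition (a) asks nothing more. The weight of $U_{\mathrm E}^m$ is $(1-\alpha)\lambda_{\mathrm E}+(1-\alpha\delta)\sum_j\kappa_j$ for the first list and $(1-\alpha)\lambda_{\mathrm E}$ for the second. Hence (9) is the stated constraint. As $a_1=m+1$,
$$P^2=a_2x_0=\frac{a_2(\bar\alpha-\alpha)}{m+1}=1-(a_1-a_2)-\frac{a_2}{a_1}\alpha .$$

**Point (iii).** Condition (a) also requires $x_0=0$. So $P^2=0$ and $w_{\mathrm E}=0$, and (9) becomes $\alpha=\bar\alpha$. The vertices with $w_{\mathrm E}=0$ are $A_{\mathrm O}$ and the $B_j$ if $\bar\alpha\le1/\delta$, and $A_{\mathrm O}$ and the $D_j$ otherwise. Finally, $\bar\alpha\le1/\delta$ is equivalent to $(2m+1)(a_2-m)\le a_2$, that is, to $a_2\le m+\frac12$. ∎

### Proof of Theorem 3

**Theorem 3.** *Let $v_1\ge v_2>0$ and $v_2<2$. The equilibria are exactly the profiles with $Y=\mathbf 1_0$ and*

- *$X=\mathbf 1_0$, if $v_1<2$;*
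- *$X$ any distribution on $\{0,1\}$, if $v_1=2$;*
- *$X=\mathbf 1_1$, if $v_1>2$.*

*The payoffs are $P^1=\max(v_1/2,\,v_1-1)$ and $P^2=x_0v_2/2$.*

*Proof.* Here $n=0$. For $v_1<2$ this is Proposition 2. For $v_1\ge2$, Proposition 3 gives $Y=Y^*=\mathbf 1_0$ and the payoffs. Since $a_2<1$ and $\Sigma=\operatorname{conv}\{\mathbf 1_0,0,\mathbf 1_1\}$, condition (a) says that $X$ is supported in $\{0,1\}$, with $x_0=0$ if $v_1>2$. ∎
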